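# ON OPTIMAL APPROXIMATION IN MULTISTAGE STOCHASTIC PROGRAMS: MARKOV DEPENDENCE

Claude

*Autonomous unpublished manuscript*

We consider multistage stochastic programs driven by an autoregressive sequence whose $s$-dimensional innovations have a known distribution with a finite mean. The cost-to-go functions are assumed to be Lipschitz in the current innovation and Hölder in the decisions, which are bounded. We construct random scenario trees, independent of the costs, whose error bound is the Wasserstein quantization bound multiplied by a factor of Monte Carlo type. For every innovation distribution with infinite support, and all sufficiently large branching numbers $N$, no cost-independent tree does better in the worst case, up to a factor $O(s)$ in the error and a constant factor in $N$. If the distribution has a finite moment of some order $r>1$ and is not singular, the optimal order is exactly $N^{-1/2-1/s}\sqrt{\ln N}$.

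*Keywords:* multistage stochastic programming problem, scenario tree, quantization, stratified sampling, minimax error, Markov dependence

*AMS Subject Classification:* 90C15, 90C59, 65C05

## 1. INTRODUCTION

Let the random data of a multistage stochastic programming problem follow the model
$$\xi^k=A\xi^{k-1}+\eta^k,\qquad k=0,\dots,M,$$
where the matrix $A$ and the value $\xi^{-1}$ are known. The innovations $\eta^k$ are independent with a common distribution $F$ on $R^s$. Their history determines that of the $\xi^k$ and conversely, so we write all data as functions of their values $\bar u^k=[u^0,\dots,u^k]$. With decisions $\bar x^k=[x^0,\dots,x^k]$, the problem is:

Find
$$\varphi=\inf\Big\{\int g^0(x^0,u)\,F(du)\ \Big|\ x^0\in\mathcal K^0\Big\},\tag{1}$$
where $g^M$ is given and, for $k=M,\dots,1$,
$$g^{k-1}(\bar x^{k-1},\bar u^{k-1})=\inf\Big\{\int g^{k}(\bar x^{k},\bar u^{k-1},u)\,F(du)\ \Big|\ x^{k}\in\mathcal K^{k}(\bar x^{k-1},\bar u^{k-1})\Big\}.\tag{2}$$
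The constraint sets are nonempty subsets of a set $\mathcal X\subset R^n$ and do not depend on $F$. The functions $g^k$ and the value $\varphi$ are assumed finite.

We fix a norm $\|\cdot\|$ on $R^s$ and assume throughout that $\int\|u\|F(du)<\infty$. The symbol $U$ denotes the support of $F$, $|\cdot|$ denotes the maximum norm of decision vectors, and $C$ denotes absolute constants. The quantization errors of $F$ are
$$q_N=\inf\Big\{\int \operatorname{dist}(u,S)\,F(du)\ \Big|\ S\subset R^s,\ 1\le\#S\le N\Big\}.$$
Thus $q_N$ is the smallest Wasserstein distance $W_1$ from $F$ to a distribution with at most $N$ atoms.

Kaňková and Šmíd [10, Theorem 1] replace $F$ at all stages by one distribution $G$ with $N$ atoms. For uniformly continuous $g^k$ that are Lipschitz in the current random vector, they bound the error by a multiple of $\sum_iW_1(F_i,G_i)$, the sum being over the marginals. For exponentially decaying marginal densities they obtain the rate $N^{-1/s+c}$, $c>0$.

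The aim of this paper is to find the best possible form of that theorem. We add one assumption, namely that the decisions are bounded and the $g^k$ are Hölder in them, and we allow the atoms to be random. The results are as follows.

- Any Wasserstein bound obtained with $m$ atoms can be multiplied by $m^{-1/2}$ and a logarithmic factor, at the price of using $4m$ atoms (Theorem 1). No density or further moment is needed.
- A corresponding lower bound holds for every $F$ and every tree chosen independently of the costs, provided the permitted Hölder constant is at least $q_{2N}$ times the Lipschitz constant (Theorem 2). The two bounds differ by a factor $O(s)$ and a constant factor in the number of atoms.
- For a nonsingular $F$ with a moment of order $r>1$, the optimal worst-case error for large $N$ is of order $(M+1)\sqrt{n\ln N}\,N^{-1/2-1/s}$. Using one distribution at all stages, as in [10], costs a further factor of order exactly $\sqrt{M+1}$ (Corollary 2).

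Neither the added assumption nor the randomness can simply be dropped (Remark 2).

## 2. PROBLEM ANALYSIS

A *tree* $\mathcal G$ with $N$ branches is a system of probability measures $G^k(\cdot\,|\bar u^{k-1})$, $k=0,\dots,M$, each having at most $N$ atoms. Substituting them for $F$ in (1), (2) defines functions $\hat g^k$ and a value $\varphi_{\mathcal G}$. We set
$$\Delta=\sup_{x^0\in\mathcal K^0}\Big|\int\hat g^0(x^0,u)\,G^0(du)-\int g^0(x^0,u)\,F(du)\Big|.$$
Then $|\varphi-\varphi_{\mathcal G}|\le\Delta$, and an optimal first decision for the tree is $2\Delta$-optimal in (1). A tree is *stationary* if all its measures coincide. A *random tree* has random atoms and weights. Their joint law may depend on $F$ and on the constants in the assumptions, but not on the costs or the constraints.

Two rates are known for such problems. Wasserstein and nested distance bounds give at best the order $q_N$, typically $N^{-1/s}$; see [15] for a recent treatment of both quantized and sampled trees. Sample average approximation gives $N^{-1/2}$, up to logarithms (see [10, Theorem 2], [16], [14]). The exponent $1/s$ is shown to be sharp in [8], but for errors taken uniformly over an unbounded set of initial states, whereas our initial state is fixed. Quasi-Monte Carlo methods can be faster for special two-stage linear problems [7].

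For a single Lipschitz integrand, the rate $N^{-1/2-1/s}$ is classical [2], and stratification by quantizers is studied in [4]. The closest general result is that of Dereich, Müller-Gronbach and Ritter [5, Theorems 2 and 3]. They place the minimal randomized integration error between multiples of
$$N^{1/2}\sup_{m\ge4N}(q_{m-1}-q_m)\qquad\text{and}\qquad N^{-1/2}q^{(2)}_{\lfloor N/2\rfloor},$$
where $q^{(2)}$ is the quadratic quantization error. These bounds can be far apart, the upper one needs a second moment, and the rule attaining it need not be a probability measure. For one loss function on a finite data set, an upper bound by the first-order clustering cost follows from sensitivity sampling [1], an idea that also underlies Proposition 1 below.

Two further steps are needed here. The first is a lower bound in terms of $q_N$ itself, with no regularity of $F$ (Proposition 3). The second is a treatment of the nested infima, in which the integrands depend on the random atoms (Section 4).

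For a fixed history, each stage of (2) is a one-stage problem with an integrand $f(x,u)$, $x\in T\subset[0,1]^d$. Given $L,\Lambda>0$ and $\alpha\in(0,1]$, we use the conditions
$$|f(x,u)-f(x,v)|\le L\|u-v\|,\tag{3}$$
$$|f(x,u)-f(x,v)-f(x',u)+f(x',v)|\le(\kappa(u)+\kappa(v))\,|x-x'|^\alpha,\qquad\int\kappa\,dF\le\Lambda,\tag{4}$$
where $\kappa\ge0$ is some Borel function. Condition (4) holds, in particular, if $f(\cdot,u)$ is $\alpha$-Hölder with constant $\kappa(u)$. For $q>0$ we write
$$\ell(q)=\frac1\alpha\ln\Big(2+\frac{\Lambda}{Lq}\Big).$$

## 3. ONE-STAGE PROBLEMS

### 3.1. Randomized approximation

We first split $F$ into parts of small transport cost and replace each part by two random atoms. The two-point mixture is the one familiar from the Skorokhod embedding (see e.g. [9]).

**Proposition 1.** Let $S$ have at most $m$ points, and let $q>0$ satisfy $\int\operatorname{dist}(u,S)F(du)\le q$. Then there exist nonnegative measures $\mu_j$ with $\sum_{j=1}^{2m}\mu_j=F$, and independent random nonnegative measures $\Gamma_1,\dots,\Gamma_{2m}$, such that

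1. $\Gamma_j$ has at most two atoms, both in $U$, and $\mathsf E\Gamma_j=\mu_j$,
2. for every realization, $\Gamma_j(U)=\mu_j(U)=:p_j$,
3. for every realization and every $L$-Lipschitz function $f$ on $U$, $\ \big|\int f\,d(\Gamma_j-\mu_j)\big|\le2Lq/m$.

In particular, $G=\sum_j\Gamma_j$ is a probability measure with at most $4m$ atoms.

P r o o f. Let $V_c$, $c\in S$, be a Voronoi partition of $U$, and let $a_c=\int_{V_c}\|u-c\|F(du)$. Divide the restriction of $F$ to $V_c$ into $\max\{1,\lceil ma_c/q\rceil\}$ equal measures. This gives at most $2m$ measures, and we complete the list with zero measures. Each nonzero $\mu=\mu_j$ has a mass $p$ and a centre $c$ with $a:=\int\|u-c\|\,d\mu\le q/m$.

Put $\nu=\mu/p$ and $t(u)=\|u-c\|-a/p$. Then $\beta:=\int t_+\,d\nu=\int t_-\,d\nu$. If $\beta>0$, the measure
$$\beta^{-1}(t(w)-t(v))\,1_{\{t(v)<0<t(w)\}}\,\nu(dv)\,\nu(dw)$$
has total mass $\nu\{t\ne0\}$. With this probability, draw $(v,w)$ from its normalization and set
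$$\Gamma=p\,\frac{t(w)\delta_v-t(v)\delta_w}{t(w)-t(v)}.$$
With the remaining probability, draw $v$ from $\nu$ conditioned on $\{t=0\}$ and set $\Gamma=p\,\delta_v$.

Integration gives $\mathsf E\Gamma=\mu$. Every realization has mass $p$ and satisfies $\int t\,d\Gamma=0$, that is, $\int\|u-c\|\,d\Gamma=a$. Finally,
$$\int f\,d(\Gamma-\mu)=\frac1p\iint(f(u)-f(v))\,\Gamma(du)\,\mu(dv).\tag{5}$$
Since $\|u-v\|\le\|u-c\|+\|v-c\|$, the absolute value of (5) is at most $2La$. It remains to make the draws independently for different $j$. □

Next we recall two standard facts (see [3]).

- If a function $Z$ of $R$ independent variables changes by at most $2b$ when one variable changes, then $\mathsf Ee^{t(Z-\mathsf EZ)}\le e^{t^2Rb^2/2}$.
- (Dudley's inequality.) Let $V$ lie in the centred Euclidean ball of radius $\sigma$, let $\mathcal N(V,\cdot)$ be its covering numbers, and let $\epsilon$ be a vector of independent uniform signs. Then
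$$\mathsf E\sup_{v\in V}|\langle\epsilon,v\rangle|\le C\sigma\Big(1+\int_0^2\sqrt{\ln\mathcal N(V,y\sigma)}\,dy\Big).$$

**Proposition 2.** Let $Y_1,\dots,Y_R$ be independent centred processes on $T\subset[0,1]^d$, and let $\sigma=b\sqrt R$. If

1. $|Y_i(x)|\le b$ for all $i$ and $x$,
2. $|Y_i(x)-Y_i(x')|\le B_i|x-x'|^\alpha$, where the random variables $B_i\ge0$ satisfy $\sum_i\mathsf EB_i\le\theta Rb$,

then $Z=\sup_{x\in T}|\sum_iY_i(x)|$ satisfies, for all $t>0$,
$$\mathsf Ee^{tZ}\le\exp\Big\{Ct\sigma\sqrt{(d/\alpha)\ln(2+\theta)}+t^2\sigma^2/2\Big\}.$$

P r o o f. By the first fact it suffices to bound $\mathsf EZ$. Symmetrization gives $\mathsf EZ\le2\mathsf E\sup_x|\sum_i\epsilon_iY_i(x)|$. Condition on the processes and put $w=\sum_iB_i/(Rb)$. The set $V$ of the vectors $(Y_i(x))_i$ lies in the ball of radius $\sigma$, and
$$\sum_i(Y_i(x)-Y_i(x'))^2\le2w\sigma^2|x-x'|^\alpha .$$
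Dividing $[0,1]^d$ into cubes of side at most $(y^2/2w)^{1/\alpha}$, we get $\mathcal N(V,y\sigma)\le(1+2w/y^2)^{d/\alpha}$.

Apply Dudley's inequality, and then Jensen's inequality in $w$, using $\mathsf Ew\le\theta$. Since
$$\ln(1+2\theta/y^2)\le\ln(2+\theta)+\ln(1+2/y^2),$$
we obtain $\mathsf EZ\le C\sigma\sqrt{(d/\alpha)\ln(2+\theta)}$. □

### 3.2. Lower estimates

We call nonnegative functions $\psi_i$ *disjoint* if the sets $\{\psi_i>0\}$ are pairwise disjoint. If they are also 1-Lipschitz on a normed space, then
$$\sum_ic_i\psi_i\ \text{ is 1-Lipschitz whenever all }|c_i|\le1.\tag{6}$$
Indeed, suppose $\psi_i(u)>0$ and $\psi_j(v)>0$ with $i\neq j$. Both functions vanish at some point of the segment from $u$ to $v$, so $\psi_i(u)+\psi_j(v)\le\|u-v\|$. The other cases are immediate.

The next assertion is the main step of the lower bound. Its proof combines the greedy choice of balls of Mettu and Plaxton [12], a randomized Whitney decomposition in the spirit of [11], and the exponential shifts of [13]. Functions similar to the $\chi_i$ below appear in [5].

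**Proposition 3.** Let $K\ge1$ and $q_K>0$. Then there exist disjoint, bounded, 1-Lipschitz functions $\psi_1,\dots,\psi_K\ge0$ on $R^s$ with
$$\int\psi_i\,dF=\lambda:=\frac{q_K}{500\,sK},\qquad i=1,\dots,K.$$

P r o o f. *Step 1: greedy balls.* Put $h_{z,r}(u)=(r-\|u-z\|)_+$. For each $z$ there is a unique $r(z)>0$ with $\int h_{z,r(z)}\,dF=\lambda$. The function $r(\cdot)$ is 1-Lipschitz, because $h_{z,r}\le h_{z',r+\|z-z'\|}$, and it tends to infinity with $\|z\|$.

Choose points $z_1,z_2,\dots$ successively, letting $z_i$ minimize $r(\cdot)$ on the closed set
$$\{z:\ \|z-z_j\|\ge r(z)+r(z_j)\ \text{ for all } j<i\},$$
as long as this set is nonempty. If $K$ points are obtained, the functions $h_{z_i,r(z_i)}$ prove the assertion.

Otherwise the process stops with a set $S$ of fewer than $K$ points. Put $D(u)=\operatorname{dist}(u,S)$. Given $z$, let $j$ be the first index with $\|z-z_j\|<r(z)+r(z_j)$. The point $z$ was admissible at step $j$, so $r(z_j)\le r(z)$ and hence $D(z)\le2r(z)$. Consequently
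$$\int D\,dF\ge q_K,\qquad\int h_{z,D(z)/2}\,dF\le\lambda\quad\text{for every }z.\tag{7}$$

*Step 2: a covering.* Take a maximal family of points $y_i\notin S$ such that the open balls $B(y_i,D_i/10)$ are disjoint, where $D_i=D(y_i)$. This family is countable. For $u\notin S$, maximality gives an index $i$ with
$$\|u-y_i\|<\frac{D(u)+D_i}{10}\le\frac{2D_i+\|u-y_i\|}{10},\qquad\text{so that}\quad\|u-y_i\|<D_i/4.\tag{8}$$
Let $I(u)=\{i:\|u-y_i\|<D_i/2\}$. This set is empty for $u\in S$. For $i\in I(u)$ we have $\frac23D(u)<D_i<2D(u)$. The balls $B(y_i,D(u)/15)$, $i\in I(u)$, are therefore disjoint and contained in $B(u,16D(u)/15)$. Comparing volumes gives $\#I(u)\le16^s$.

*Step 3: random radii.* Let $\zeta_i$ be independent standard exponential variables, and define
$$r_i=\frac{D_i}4+\frac{D_i\zeta_i}{20s},\qquad b_i=h_{y_i,\min\{r_i,D_i/2\}},\qquad\chi_i=\frac12\Big(b_i-\sup_{j\ne i}b_j\Big)_+.$$
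The $\chi_i$ are disjoint, bounded and 1-Lipschitz. By (7), $\int\chi_i\,dF\le\lambda$.

Fix $u\notin S$ and put $w=D(u)/(30s)$. For $i\in I(u)$ let $\gamma_i=r_i-\|u-y_i\|$, and let $\gamma_i^*$ be the maximum of $0$ and the $\gamma_j$ with $j\in I(u)\setminus\{i\}$. By (8), almost surely exactly one $i$ satisfies $\gamma_i>\gamma_i^*$.

The variable $\gamma_i$ is independent of $\gamma_i^*$. It is a constant plus an exponential variable with mean $D_i/(20s)\ge w$. Hence
$$P\{\gamma_i>\gamma_i^*+w\}\ge e^{-1}P\{\gamma_i>\gamma_i^*\}.$$
Summing over $i$, we see that with probability at least $e^{-1}$ some $i$ has $\gamma_i>\gamma_i^*+w$.

The probability that $r_j>D_j/2$ for some $j\in I(u)$ is at most $16^se^{-5s}<0.11$. If the former event occurs and the latter does not, then $\chi_i(u)=(\gamma_i-\gamma_i^*)/2\ge w/2$. This happens with probability at least $1/4$, so
$$\mathsf E\sum_i\chi_i(u)\ge\frac{D(u)}{240s}.$$
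By (7), some realization satisfies $\sum_i\int\chi_i\,dF\ge q_K/(240s)>2K\lambda$.

*Step 4: grouping.* Go through the $\chi_i$ of this realization in order, closing a group as soon as its total integral reaches $\lambda$. Every closed group is finite and has total integral less than $2\lambda$, so at least $K$ groups are closed. By (6), the sum of each group is 1-Lipschitz. Scaling the first $K$ sums down to integral $\lambda$ gives the $\psi_i$. □

We now attach random signs to these functions, as in Bakhvalov's method [2], and let the decision select among sign patterns.

**Proposition 4.** Let $N,d\ge1$, $q=q_{2N}>0$ and $\Lambda\ge Lq$. Then there exist bounded Lipschitz functions $f_\epsilon$ on $[0,1]^d\times R^s$, indexed by $\epsilon\in\{-1,1\}^{2N}$, such that

1. each $f_\epsilon$ satisfies (3) and (4), and $\int f_\epsilon(x,u)F(du)=0$ for all $x$,
2. for uniformly distributed $\epsilon$ and every probability measure $G$ with at most $N$ atoms,
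$$\mathsf E_\epsilon\min_x\int f_\epsilon(x,u)\,G(du)\le-\frac{Lq}{3500\,s}\min\Big\{1,\sqrt{\frac{d\,\ell(q)}N}\Big\}.$$

P r o o f. Take the functions $\psi_i$ of Proposition 3 with $K=2N$, so that $\lambda=q/(1000sN)$. Put $\ell=\ell(q)\ge\ln3$, $\delta=e^{-\ell}$ and $J=\min\{N,\lfloor d\ell\rfloor\}$. Then $J\ge\min\{N,d\ell/2\}$.

The grid $Y=(\delta\mathbb Z\cap[0,1])^d$ has at least $e^{d\ell}\ge2^J$ points. Choose a map $\omega$ of $Y$ onto $\{-1,1\}^J$, and extend its coordinates to the cube by
$$\omega_j(x)=\sum_{y\in Y}\omega_j(y)\,(1-2|x-y|/\delta)_+.$$
Then $|\omega_j|\le1$, and (6) gives
$$|\omega_j(x)-\omega_j(x')|\le2\min\{1,|x-x'|/\delta\}\le2\delta^{-\alpha}|x-x'|^\alpha.$$

Partition $\{1,\dots,2N\}$ into sets $I_1,\dots,I_J$, each of size at most $3N/J$, and define
$$f_\epsilon(x,u)=L\sum_{j=1}^J\omega_j(x)\sum_{i\in I_j}\epsilon_i\,(\psi_i(u)-\lambda).$$
Its $F$-integral vanishes, and (3) follows from (6). Condition (4) holds with $\kappa=2L\delta^{-\alpha}\sum_i\psi_i$. Indeed, $\delta^{-\alpha}\le3\Lambda/(Lq)$ gives $\int\kappa\,dF\le6\Lambda/(500s)$.

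Since $\omega$ takes every sign pattern,
$$\min_x\int f_\epsilon\,dG=-L\sum_{j=1}^J\Big|\sum_{i\in I_j}\epsilon_i\Big(\int\psi_i\,dG-\lambda\Big)\Big|.$$
Let $n_j$ be the number of $i\in I_j$ with $\int\psi_i\,dG=0$. Disjointness gives $\sum_jn_j\ge N$. Since $n_j\le3N/J$, it follows that $\sum_j\sqrt{n_j}\ge\sqrt{NJ/3}$.

By Khintchine's inequality $\mathsf E|\sum\epsilon_ia_i|\ge(\sum a_i^2/2)^{1/2}$ (see [17]), the expected minimum is at most $-L\lambda\sqrt{NJ/6}$. The assertion follows because $1000\sqrt{12}<3500$. □

## 4. MULTISTAGE PROBLEMS

We introduce the following assumptions, for all $k=0,\dots,M$.

**H.1** The function $g^k$ is continuous on $\mathcal X^{k+1}\times U^{k+1}$. For every $\bar u^{k-1}\in U^k$, the function $(\bar x^k,u)\mapsto g^k(\bar x^k,\bar u^{k-1},u)$ satisfies (3) on $\mathcal X^{k+1}\times U$.

**H.2** $\mathcal X\subset[0,1]^n$, and the same functions satisfy (4). The function $\kappa$ may depend on $k$ and $\bar u^{k-1}$.

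Assumption H.1 follows from assumption W.1 of [10, Theorem 1]. After rescaling $\mathcal X$, H.2 follows with $\alpha=1$ from assumptions 1 and 3 of [10, Theorem 2]. It also follows from H.1 when $\mathcal X\subset[0,1]^n$ is finite.

We treat general and stationary trees together by setting
$$\rho=1\ \text{ for general trees},\qquad\rho=M+1\ \text{ for stationary trees},$$
$$\Phi_\rho(q,N)=(M+1)\,Lq\,\min\Big\{1,\sqrt{\frac{\rho\,n\,\ell(q)}N}\Big\}.$$
The upper bounds below are proved for a measurable majorant of $\Delta$. If $\Delta$ or $\varphi_{\mathcal G}$ is not measurable, $P$ and $\mathsf E$ are to be read as outer probability and outer expectation.

### 4.1. Multistage analysis

Let $G^0,\dots,G^M$ be finitely supported probability measures on $U$ that do not depend on the history. Put
$$e_k(\bar x^k,\bar u^{k-1})=\int g^k(\bar x^k,\bar u^{k-1},u)\,(G^k-F)(du),\qquad Z(\bar u^{M-1})=\sup_{\bar x^M\in\mathcal X^{M+1}}\Big|\sum_{k=0}^Me_k\Big|.$$
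The following estimate refines the decomposition (19) of [10]. It keeps the errors of all stages inside one absolute value, so that they can cancel.

**Proposition 5.** If H.1 is fulfilled, then
$$\Delta\le\bar Z:=\int Z(\bar u^{M-1})\,G^0(du^0)\cdots G^{M-1}(du^{M-1}).$$

P r o o f. By H.1, $|e_k|\le LW_1(F,G^k)$, so $Z$ is bounded. Put $H_k=e_0+\dots+e_k$ and $H_{-1}=0$. We show by backward induction that, for all $\bar x^k$ and $\bar u^k$,
$$|H_k+\hat g^k-g^k|\le\int Z\,dG^{k+1}\cdots dG^M.\tag{9}$$
For $k=M$ this holds because $\hat g^M=g^M$.

Assume (9) for $k$. Since $H_k$ does not depend on $u^k$,
$$\Big(H_{k-1}+\int\hat g^k\,dG^k\Big)-\int g^k\,dF=\int(H_k+\hat g^k-g^k)\,dG^k.\tag{10}$$
The absolute value of (10) is at most $\int Z\,dG^k\cdots dG^M$, which does not depend on $x^k$. The infima over $x^k\in\mathcal K^k$ of the two terms on the left therefore differ by at most this amount. As $H_{k-1}$ does not depend on $x^k$, this is (9) for $k-1$. For $k=0$, relations (9) and (10) give the assertion. □

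### 4.2. Randomized approximation

Let $G$ be the random measure of Proposition 1. For $\rho=1$ we take $G^0,\dots,G^M$ to be independent copies of $G$. For $\rho=M+1$ we take $G^0=\dots=G^M=G$. In both cases the tree has $4m$ branches and is built from $F$, $S$, $m$ and $q$ alone.

**Theorem 1.** Let $S$ have at most $m$ points, let $q>0$ satisfy $\int\operatorname{dist}(u,S)F(du)\le q$, and let $\mathcal G$ be either of these trees. If H.1 is fulfilled, then every realization satisfies
$$\Delta\le2(M+1)Lq.\tag{11}$$
If H.2 is also fulfilled, then
$$\mathsf E\Delta\le C\,\Phi_\rho(q,m)\tag{12}$$
and, for every $\tau>0$,
$$P\Big\{\Delta>C(M+1)Lq\sqrt{\frac\rho m\Big(n\,\ell(q)+\frac{\tau}{M+1}\Big)}\Big\}\le e^{-\tau}.\tag{13}$$

P r o o f. Write $G^k=\sum_j\Gamma^k_j$ and
$$y_{kj}(\bar x^M;\bar u^{M-1})=\int g^k(\bar x^k,\bar u^{k-1},u)\,(\Gamma_j^k-\mu_j)(du).$$
Then $e_k=\sum_jy_{kj}$, and $|y_{kj}|\le2Lq/m$ by Proposition 1. Proposition 5 now gives (11). By H.1 the $y_{kj}$ are continuous in $(\bar x^M,\bar u^{M-1})$, so $Z$ is jointly measurable in the history and the random atoms and weights.

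*A fixed history.* Assume H.2 and fix $\bar u^{M-1}\in U^M$, with corresponding functions $\kappa_0,\dots,\kappa_M$. Each $y_{kj}$ is a centred process in $\bar x^M\in\mathcal X^{M+1}\subset[0,1]^d$, where $d=(M+1)n$. By (4) and (5) it is $\alpha$-Hölder with constant $\int\kappa_k\,d(\Gamma^k_j+\mu_j)$. The expectations of these constants sum to at most $2(M+1)\Lambda$.

Group the $y_{kj}$ into blocks according to the independent random measure on which they depend. For $\rho=1$ each pair $(k,j)$ forms a block. For $\rho=M+1$ all pairs with the same $j$ form a block. The block sums satisfy the assumptions of Proposition 2 with
$$R=\frac{2m(M+1)}\rho,\qquad b=\frac{2\rho Lq}m,\qquad\theta=\frac{\Lambda}{2Lq},\qquad\sigma^2=Rb^2=\frac{8\rho(M+1)L^2q^2}m.$$
For a fixed set $\mathcal B$ of blocks, let $Z_{\mathcal B}$ be defined like $Z$, but with these blocks replaced by zero. Writing $\ell=\ell(q)$, Proposition 2 gives
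$$\mathsf E\exp\{tZ_{\mathcal B}(\bar u^{M-1})\}\le\exp\{Ct\sigma\sqrt{d\ell}+t^2\sigma^2/2\},\qquad t>0.\tag{14}$$

*The random history.* In $\bar Z$ the history consists of atoms of the $G^k$, so (14) cannot be applied directly. By Jensen's inequality,
$$e^{t\bar Z}\le\sum_{j_0,\dots,j_{M-1}}\int e^{tZ(\bar u^{M-1})}\prod_{k=0}^{M-1}\Gamma^k_{j_k}(du^k).\tag{15}$$
Fix one term of this sum, and let $\mathcal B$ consist of the blocks of the pairs $(k,j_k)$. Then $\#\mathcal B\le\min\{M,R\}\le\sqrt{dR}$, and hence $Z\le Z_{\mathcal B}+\sigma\sqrt d$.

Condition on the random measures belonging to $\mathcal B$. The product measure in this term becomes fixed, while $Z_{\mathcal B}(\cdot)$ is independent of the conditioning. The total mass of the product measure is the nonrandom number $\prod_kp_{j_k}$. By (14), the expectation of the term is therefore at most
$$\Big(\prod_kp_{j_k}\Big)\exp\{t\sigma\sqrt d+Ct\sigma\sqrt{d\ell}+t^2\sigma^2/2\}.$$
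These masses sum to one, and $\ell\ge\ln2$. After enlarging $C$, (15) yields
$$\mathsf Ee^{t\bar Z}\le\exp\{Ct\sigma\sqrt{d\ell}+t^2\sigma^2/2\}.$$
Jensen's inequality with $t\downarrow0$ gives $\mathsf E\bar Z\le C\sigma\sqrt{d\ell}$. Markov's inequality gives $P\{\bar Z>C\sigma\sqrt{d\ell}+\sigma\sqrt{2\tau}\}\le e^{-\tau}$. Substituting $\sigma$ and $d$, and using (11), we obtain (12) and (13). □

**Remark 1.** Take the $\mathcal L_1$ norm, and let $S$ be the grid used in [10], with $m$ denoting its total number of points. Then $q=\sum_iW_1(F_i,G_i)$ is admissible, because the distance to a product set is the sum of the coordinate distances. Thus (11) recovers the bound of [10, Theorem 1] with four times as many atoms, and (12) multiplies it by $C\sqrt{\rho n\ell(q)/m}$. Any better set $S$ may be used instead.

Although the construction is random, one nonrandom distribution serves any prescribed countable collection of problems.

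**Corollary 1.** Let $S,m,q$ be as in Theorem 1. Let problems $i=1,2,\dots$ have the same $F$ and fulfil H.1 and H.2, each with its own parameters. Then there is one distribution with at most $4m$ atoms, depending on the collection, whose stationary tree satisfies
$$\Delta_i\le C(M_i+1)L_i\,q\,\sqrt{\frac{(M_i+1)\,n_i\,\ell_i(q)+\ln(2i^2)}m}\qquad\text{for every }i.$$

P r o o f. The measure $G$ does not depend on the problem. Apply (13) with $\rho=M_i+1$ and $\tau=\ln(2i^2)$, and note that $\sum_i(2i^2)^{-1}<1$. □

### 4.3. Optimality of the approximation

**Theorem 2.** Let $N\ge1$, $q_{2N}>0$ and $\Lambda\ge Lq_{2N}$. Let $\mathcal G$ be any random tree with $N$ branches ($\rho=1$), or any stationary random tree with $N$ branches ($\rho=M+1$). Then there exists a problem (1), (2) such that

1. all constraint sets equal $[0,1]^n$, and all $g^k$ are bounded and Lipschitz,
2. H.1 and H.2 are fulfilled, even with $R^s$ in place of $U$,

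and
$$\mathsf E|\varphi-\varphi_{\mathcal G}|\ge\frac{\Phi_\rho(q_{2N},N)}{10^4\,s}.\tag{16}$$

P r o o f. *General trees.* Take $f_\epsilon$ from Proposition 4 with $d=n$, and set $g^M=\sum_{k=0}^Mf_\epsilon(x^k,u^k)$. All $F$-integrals of $f_\epsilon$ vanish, so
$$g^k=\sum_{j\le k}f_\epsilon(x^j,u^j),\qquad\varphi=0.$$
Only the last summand of $g^k$ contributes to (3) and (4), so assertions 1 and 2 hold.

The decisions at different nodes do not interact. Backward induction gives
$$\varphi_{\mathcal G}=\sum_{k=0}^M\ \sum_{\bar u^{k-1}}\pi(\bar u^{k-1})\,\min_x\int f_\epsilon(x,u)\,G^k(du|\bar u^{k-1}),$$
where $\pi$ is the probability of the node in the tree. For each $k$ these probabilities sum to one. By Proposition 4, every realization of the tree satisfies
$$\mathsf E_\epsilon|\varphi_{\mathcal G}|\ge\frac{\Phi_1(q_{2N},N)}{3500\,s}.$$
Taking the expectation over the tree, we find one $\epsilon$ for which (16) holds.

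*Stationary trees.* Let $G$ be the common measure and put $k_0=\lfloor M/2\rfloor$. Take $f_\epsilon$ with $d=(k_0+1)n$, and set
$$g^M=\sum_{k=k_0}^Mf_\epsilon(\bar x^{k_0},u^k).$$
Then $g^k=0$ for $k<k_0$, and $g^k=\sum_{j=k_0}^kf_\epsilon(\bar x^{k_0},u^j)$ otherwise. Again $\varphi=0$ and assertions 1 and 2 hold.

The vector $\bar x^{k_0}$ is chosen before $u^{k_0}$ is observed, so
$$\varphi_{\mathcal G}=(M-k_0+1)\min_x\int f_\epsilon(x,u)\,G(du).$$
Both $M-k_0+1$ and $k_0+1$ are at least $(M+1)/2$. Proposition 4 and the same averaging give (16), because $2\sqrt2\cdot3500<10^4$. □

Fix $F,M,n,L,\Lambda,\alpha$, and define the minimax error
$$\mathcal E_\rho(N)=\inf_{\mathcal G}\ \sup\ \mathsf E|\varphi-\varphi_{\mathcal G}|.$$
The infimum is over random trees with $N$ branches, general or stationary according to $\rho$. The supremum is over problems fulfilling H.1 and H.2.

**Corollary 2.** If $N\ge4$, $q_{2N}>0$ and $\Lambda\ge Lq_{2N}$, then with $m=\lfloor N/4\rfloor$,
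$$\frac{\Phi_\rho(q_{2N},N)}{10^4\,s}\le\mathcal E_\rho(N)\le C\,\Phi_\rho(q_m,m).\tag{17}$$
Suppose, moreover, that $\int\|u\|^rF(du)<\infty$ for some $r>1$ and that $F$ has a nonzero absolutely continuous part. Then, for all sufficiently large $N$,
$$\mathcal E_\rho(N)\asymp(M+1)\,L\,\sqrt{\frac{\rho\,n\ln N}{\alpha}}\ N^{-\frac12-\frac1s},\tag{18}$$
with constants depending only on $F$, $s$ and the norm.

P r o o f. Relation (17) follows from Theorem 2 and from Theorem 1 with $q\downarrow q_m$. By Zador's theorem [6, Theorem 6.2], the moment condition implies that $N^{1/s}q_N$ has a finite limit, and this limit is positive if the absolutely continuous part of $F$ is nonzero. In that case $\ell(q_N)\sim(\alpha s)^{-1}\ln N$, and (18) follows from (17). □

Since $q_N\to0$, the conditions for (17) hold for all large $N$ whenever $U$ is infinite.

**Corollary 3.** Let H.1 and H.2 be fulfilled, and let $\int\|u\|^rF(du)<\infty$ for some $r>1$. Then there are stationary random trees $\mathcal G^N$ with $N=4m$ branches, depending only on $F$, such that almost surely
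$$|\varphi-\varphi_{\mathcal G^N}|=O\big(N^{-\frac12-\frac1s}\sqrt{\ln N}\big).$$

P r o o f. By Zador's theorem we may take $q=C_Fm^{-1/s}$ in Theorem 1, with $C_F$ independent of $m$. Apply (13) with $\tau=2\ln m$, and then the Borel–Cantelli lemma. □

**Remark 2.** Both departures from the setting of [10] are needed for a gain in the worst case.

- For large $\Lambda$, the right side of (16) equals $(M+1)Lq_{2N}/(10^4s)$, and the problems in Theorem 2 satisfy W.1 of [10]. Without a quantitative condition on the dependence on decisions, no random tree improves on the quantization error by more than a factor $O(s)$ and a constant factor in $N$.
- If a nonrandom $G$ with at most $N$ atoms is used at all stages, the cost $g^M=L\sum_k\operatorname{dist}(u^k,\operatorname{supp}G)$ produces an error of at least $(M+1)Lq_N$. Hence Corollary 1 cannot be extended to all problems at once.

The lower bounds concern trees chosen without knowledge of the costs. They do not exclude faster rates for trees fitted to one problem, or for narrower classes such as linear recourse. We have not determined the best dependence on $s$ in (17).
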